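# The Entropies of Variational Autoencoders with a Bottleneck Identify Noise Level and Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** At stationary points, the ELBO of a Gaussian variational autoencoder (VAE) is a sum of three entropies. We determine what the individual entropies measure when the ELBO is nearly optimal. The data lie on a disjoint union of manifolds, up to small isotropic noise. The decoder variance is learned and the networks are unrestricted. Suppose the latent dimension is at least the intrinsic dimension and smaller than the ambient dimension. Then every VAE within $o(1)$ nats of the optimum recovers the noise variance. At a typical data point it uses exactly as many latents as the manifold has dimensions there, and all other latents collapse to the prior. The required precision does not depend on the ambient dimension. Both bounds on the latent dimension are necessary. In particular, without a bottleneck, ELBO maximization sends the decoder variance to zero and activates one latent per ambient dimension. These results follow from two structure theorems for arbitrary data densities, which show that a VAE whose ELBO is close to the negative data entropy is locally a probabilistic PCA model.

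## 1 INTRODUCTION

A variational autoencoder (Kingma and Welling, 2014; Rezende et al., 2014) describes data $x\in\mathbb R^D$ through latent variables $z\in\mathbb R^H$. We study the standard Gaussian model and place no condition on its networks.

**Definition 1 (Gaussian VAE).** The prior is $\varphi(z)=\mathcal N(z;0,I)$. The encoder and decoder are
$$q(z|x)=\mathcal N\big(z;\nu(x),\operatorname{diag}\tau^2(x)\big),\qquad p_{\rm dec}(x|z)=\mathcal N\big(x;\mu(z),\sigma^2I\big).$$
The maps $\nu$, $\tau>0$ and $\mu$ are measurable, and $\sigma>0$ is a free parameter.

Let the data $X$ have a density $p$ with finite second moment and finite entropy $\mathcal H[p]$. With $Z\sim q(\cdot|X)$, the ELBO is
$$\mathcal F=\mathbb E\log p_{\rm dec}(X|Z)-\mathbb E\,D_{\rm KL}\big(q(\cdot|X)\,\|\,\varphi\big).\tag{1}$$
Damm et al. (2023) proved that, for standard architectures, every stationary point satisfies
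$$\mathcal F=\mathbb E\,\mathcal H[q(\cdot|X)]-\mathcal H[\varphi]-\mathcal H[p_{\rm dec}].\tag{2}$$
They proposed to detect collapsed latents from the encoder entropies. In their experiments on manifold data, the number of remaining latents was equal or close to the intrinsic dimension. They left the role of $H$ relative to $D$ for future work.

Identity (2) does not relate the separate entropies to the data, and the likelihood cannot do so either. An unrestricted decoder can trace out any distribution with one latent, and it can absorb any part of the noise into its mean. Thus the likelihood identifies neither a dimension nor a noise level. We show that the ELBO identifies both.

Put $Q(x,z)=p(x)q(z|x)$ and $P(x,z)=\varphi(z)p_{\rm dec}(x|z)$. The *deficit* of a VAE is
$$\Delta=-\mathcal H[p]-\mathcal F=D_{\rm KL}(Q\|P)\ge0.\tag{3}$$
Consider data on a $d$-dimensional manifold with added noise of variance $s^2\to0$, and let $d\le H<D$. We prove that $\Delta\to0$ is attainable, and that it forces
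$$\frac{\sigma^2}{s^2}\to1,\qquad \big(\tau_h^2(X)\big)_{h\le H}\to(\underbrace{0,\dots,0}_{d},\underbrace{1,\dots,1}_{H-d})\tag{4}$$
in probability, up to the order of the latents. The ambient dimension may grow at any rate. For $H\ge D$, in contrast, every maximizing sequence at a fixed noise level has $\sigma\to0$ and $D$ vanishing encoder variances.

## 2 RELATED WORK

Lücke and Warnken (2022) extend (2) to exponential families. For linear VAEs, the meaning of the variances is known from probabilistic PCA (p-PCA; Tipping and Bishop, 1999; Lucas et al., 2019).

The closest work on dimension is by Dai and Wipf (2019) and Zheng et al. (2022). For noise-free data and Lipschitz networks, Zheng et al. show that the number of vanishing encoder variances at the optimum equals the manifold dimension as $\sigma\to0$. Lu et al. (2025) treat unions of manifolds with a modified model. Koehler et al. (2022) show that the ELBO can diverge to $+\infty$ along solutions of the wrong dimension. Without a Lipschitz bound, the leading order of the ELBO does not determine the dimension: a single latent can index an $s$-net of the manifold at a loss of $O(\log\log(1/s))$ nats. We therefore work at precision $o(1)$. This removes all conditions on the networks, covers noisy data with a learned variance, and gives uniformity in $D$.

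Using a theorem of Arnold and Strauss (1991), Shekhovtsov et al. (2022) show that an exactly tight Gaussian VAE is linear. Their stability result requires finite state spaces and probabilities bounded from below. They point out that continuous VAEs can be nearly tight and far from linear. We start from the same compatibility of two conditional families, and Theorems 1 and 3 give the local statement that survives in the continuous case.

Rolínek et al. (2019), Kumar and Poole (2020), Nakagawa et al. (2021) and Reizinger et al. (2022) relate encoder variances to the Jacobian by expanding a smooth decoder. Nakagawa et al. derive in this way an approximate version of the density formula in Theorem 2(d). Here local linearity is a conclusion. Reading dimension from the curvature of a smoothed log-density is familiar from diffusion models (Kamkari et al., 2024).

## 3 THE ENTROPIES NEAR THE OPTIMUM

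Products and quotients of latent vectors are taken coordinatewise. Vectors carry the Euclidean norm and matrices the Frobenius norm. Define
$$N=\frac{X-\mu(Z)}{\sigma},\qquad \xi=\frac{Z-\nu(X)}{\tau(X)}.$$
Under $P$, the vectors $Z$ and $N$ are independent and standard normal. Under $Q$, the vector $\xi$ is standard normal and independent of $X$. The log-ratio $r=\log(Q/P)$ is
$$r(x,z)=\log\frac{p(x)q(z|x)}{\varphi(z)}+\frac{|x-\mu(z)|^2}{2\sigma^2}+\frac D2\log(2\pi\sigma^2).\tag{5}$$

We consider sequences of VAEs with $\Delta\to0$ and suppress the sequence index. For random quantities, $o(1)$ means convergence to zero in probability and $O(1)$ means tightness. By Pinsker's inequality, $\mathbb E_P|e^r-1|=\|P-Q\|_1\to0$. Hence $r(X,Z)=o(1)$, and any $o(1)$ or $O(1)$ statement about $(X,Z)$ holds under $P$ if and only if it holds under $Q$.

**Lemma 1.** *Let $f$ be a polynomial of degree at most four in any number of independent standard normal variables. If $\Pr(|f|>a)\le c_0:=10^{-5}$, then $\|f\|_{L^2}\le2a$.*

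*Proof.* Hypercontractivity gives $\|f\|_{L^4}\le9\|f\|_{L^2}$ (Janson, 1997, Ch. 5). By Cauchy–Schwarz, $\|f\|_{L^2}^2\le a^2+81\sqrt{c_0}\,\|f\|_{L^2}^2$, and $81\sqrt{c_0}<3/4$. ∎

We also apply the lemma when the coefficients are random and independent of the normal variables. By Markov's inequality, if $f$ is $o(1)$ or $O(1)$, then so is its conditional $L^2$ norm.

### 3.1 A Locally Linear VAE

**Theorem 1.** *Fix $H$. Consider any sequence of dimensions $D$, data densities and VAEs with $\Delta\to0$. There are $\bar\tau=\bar\tau(Z)\in(0,\infty)^H$ and $U=U(Z)\in\mathbb R^{D\times H}$ such that, for an independent $\theta\sim\mathcal N(0,I_H)$,*
$$\tau(X)/\bar\tau=1+o(1),\qquad U^\top U=I-\operatorname{diag}\bar\tau^2+o(1),\tag{6}$$
$$\frac{\mu(Z+\bar\tau\theta)-\mu(Z)}{\sigma}=U\theta+o(1),\qquad \xi=\bar\tau Z-U^\top N+o(1),\tag{7}$$
$$\log p(X)=\sum_h\log\bar\tau_h-\frac D2\log(2\pi\sigma^2)-\frac{|Z|^2+|N|^2-|\bar\tau Z-U^\top N|^2}{2}+o(1).\tag{8}$$

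For a p-PCA model with column-orthogonal weights $W$ and its exact posterior, these relations hold without error, with $U=W\operatorname{diag}(\tau)/\sigma$.

*Proof.* Since $Q(|Z_h|\le K\mid X)\le K/\tau_h(X)$ and $Z=O(1)$, we have $\tau:=\tau(X)=O(1)$.

*Step 1: $r$ is small at all scales up to that of the encoder.* Let $a=a(X,Z)\in[0,\infty)^H$ be tight, and put $Z'=Z+\tau a\theta$. We claim that $r(X,Z')=o(1)$.

Work under $Q$ and fix $\eta,L>0$. Let $f_x$ be the indicator of
$$\{u\in[-L,L]^H:\ |r(x,\nu(x)+\tau(x)u)|>\eta\}.$$
Then $\mathbb E\int f_X(u)^2du\le C_L\,Q(|r|>\eta)\to0$. The operator
$$\mathcal M_hf(u)=\sup_{b\ge0}\mathbb E_\theta |f|(u+b\theta_he_h)$$
is bounded on $L^2(du)$, because Gaussian averages are dominated by the Hardy–Littlewood maximal function (Stein, 1970, Chs. I and III). Therefore
$$\mathbb E_\theta f_X(\xi+a\theta)\le(\mathcal M_1\cdots\mathcal M_Hf_X)(\xi)=o(1).$$
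As $\xi+a\theta$ is tight and $L$ is arbitrary, the claim follows.

Put $v=(\mu(Z')-\mu(Z))/\sigma$. Subtracting (5) at $Z$ from (5) at $Z'$ gives
$$\langle N,v\rangle-\tfrac12|v|^2=\sum_h\Big[(\tau_hZ_h-\xi_h)a_h\theta_h-\tfrac12(1-\tau_h^2)a_h^2\theta_h^2\Big]+o(1).\tag{9}$$

*Step 2: $Z$ determines the encoder scale up to a bounded factor.* From now on work under $P$. Fix $h$ and $\alpha\in(0,\frac12]$. Let $b_\alpha=b_\alpha(Z)$ be a conditional quantile, so that
$$P(\tau_h>b_\alpha\mid Z)\le\alpha\le P(\tau_h\ge b_\alpha\mid Z).$$
Take $Z'=Z+b_\alpha\theta_he_h$. Then $v$ depends only on $(Z,\theta)$. Let $E=\{\tau_h\ge b_\alpha\}$. Applying (9) with $a=1_E(b_\alpha/\tau_h)e_h$ shows that $J:=\langle N,v\rangle-\frac12|v|^2$ is $O(1)$ on $E$.

Given $(Z,\theta)$, the event $E$ has probability at least $\alpha$, while $J$ is normal and lies in $[-K,K]$ with probability at most $K/|v|$. Hence
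$$\tfrac\alpha2\,P(|v|>2K/\alpha)\le P(E,\ |J|>K).$$
So $v=O(1)$, and consequently $J=O(1)$ outside $E$ as well. Also $b_\alpha=O(1)$, since $\alpha P(b_\alpha>K)\le P(\tau_h>K)$. It follows that
$$\log\frac{P(X,Z')}{P(X,Z)}=J-\frac{|Z'|^2-|Z|^2}{2}=O(1).$$
The density of $\theta_h$ is at most one, so
$$\ell:=\int_{\mathbb R}\frac{P(X,Z+ye_h)}{P(X,Z)}\,dy\ \ge\ b_\alpha\,\mathbb E_\theta\frac{P(X,Z')}{P(X,Z)}.$$
Thus $b_\alpha/\ell=O(1)$.

The quantity $1/\ell$ is the conditional density under $P$ of $Z_h$ given $X$ and the other latents. Under $Q$, this conditional density is $\mathcal N(\xi_h;0,1)/\tau_h$. Their ratio tends to one in probability, because both the joint densities and the marginals with $z_h$ integrated out have $L^1$ distance tending to zero. We conclude that $b_\alpha/\tau_h=O(1)$ for every $\alpha$.

Let $t_h=b_{1/2}$. Then $t_h/\tau_h=O(1)$. Since $P(\tau_h\le t_h\mid Z)\ge\frac12$, we also have $b_\alpha/t_h=O(1)$. Finally, $\tau_h\le b_\alpha$ with probability at least $1-\alpha$, and $\alpha$ is arbitrary, so $\tau_h/t_h=O(1)$. Hence $\lambda=t(Z)/\tau(X)$ and $1/\lambda$ are both tight.

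*Step 3: the decoder is affine at this scale.* Apply (9) with $a=\lambda$. Now
$$v(\theta)=\big(\mu(Z+t\theta)-\mu(Z)\big)/\sigma$$
does not depend on $N$. The sum in (9) belongs to $V=\operatorname{span}\{\theta_h,\theta_h^2:h\le H\}$, and its coefficients are tight functions of $(Z,N)$. The map $N\mapsto-N$ preserves $P$. Taking the odd and even parts of (9) in $N$, we obtain
$$\langle N,v(\theta)\rangle=f^-(\theta)+o(1),\qquad |v(\theta)|^2=f^+(\theta)+o(1),$$
where $f^\pm\in V$ have tight coefficients depending on $(Z,N)$. In particular, $v(\theta)=O(1)$.

Take independent copies $\theta^1,\dots,\theta^{2H}$ of $\theta$. Almost surely, evaluation at these points is a bijection $V\to\mathbb R^{2H}$. Let $c_1,\dots,c_{2H}\in V$ be the Lagrange basis. Its law does not vary along the sequence. Write
$$w(\theta)=\sum_jc_j(\theta)v(\theta^j)=B\theta+\sum_hA_h\theta_h^2,$$
where $B$ and the vectors $A_h$ are tight. Interpolation reproduces $f^-$, so $\langle N,v(\theta)-w(\theta)\rangle=o(1)$. Given all variables other than $N$, this inner product is normal with standard deviation $|v-w|$. Hence $|v-w|=o(1)$, whatever the value of $D$.

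It follows that $|w(\theta)|^2-f^+(\theta)=o(1)$. By Lemma 1, every coefficient of this polynomial in $H$ variables is $o(1)$. The coefficient of $\theta_h^4$ is $|A_h|^2$, so
$$v(\theta)=B\theta+o(1).$$
By Fubini's theorem we can fix values of the $\theta^j$, for each member of the sequence, such that this remains true. Then $B$ is a function of $Z$ alone. It is tight by Lemma 1 applied to $|B\theta|^2$.

*Step 4: comparing coefficients.* By independence, $\langle N,v-B\theta\rangle=o(1)$. We may therefore replace $v$ by $B\theta$ in (9). Lemma 1 yields
$$B^\top B=\operatorname{diag}(\lambda^2-t^2)+o(1),\qquad B^\top N=tZ-\lambda\xi+o(1).$$
Define $\bar\lambda_h=\big((B^\top B)_{hh}+t_h^2\big)^{1/2}$, a function of $Z$. Since $1/\lambda$ is tight, $\bar\lambda/\lambda\to1$. Set $\bar\tau=t/\bar\lambda$ and $U=B\operatorname{diag}(1/\bar\lambda)$. This gives (6) and the second part of (7).

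The first part of (7) is the relation $v(\theta)=B\theta+o(1)$ evaluated at $\theta/\bar\lambda$. This substitution is valid because, when $\bar\lambda$ and $1/\bar\lambda$ are bounded, $\theta/\bar\lambda$ is tight and its conditional density relative to that of $\theta$ is bounded on bounded sets. Inserting (6) and (7) into $r(X,Z)=o(1)$ gives (8). ∎

### 3.2 Convergence to Noise Level and Intrinsic Dimension

**Assumption 1 (noisy manifold data).** The set $M\subset\mathbb R^{D_0}$ is a finite disjoint union of compact $C^2$ submanifolds without boundary and of positive dimensions. The signal $Y$ has a continuous density $\rho$ with respect to volume on $M$, and each of the manifolds has positive probability. For $D\ge D_0$, we regard $\mathbb R^{D_0}$ as the first coordinates of $\mathbb R^D$ and observe
$$X=Y+s\zeta,\qquad \zeta\sim\mathcal N(0,I_D)\text{ independent of }Y.$$

Let $d(y)$ be the dimension of $M$ at $y$, and let $d^*$ be its maximum. We write $\Pi_y$ and $\Pi_y^\perp$ for the tangent and normal projections in $\mathbb R^D$, and $\pi(x)$ for a measurable choice of a point of $M$ nearest to $x$. Laplace's method (Appendix A.1) gives, as $s\to0$ and uniformly in $D$,
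$$\log p(X)=\log\rho(Y)-\frac{D-d(Y)}2\log(2\pi s^2)-\frac{\operatorname{dist}(X,M)^2}{2s^2}+o(1).\tag{10}$$

**Theorem 2.** *Fix $M$, $\rho$ and $H$. Let $s\to0$, and let $D>H$ vary arbitrarily. A sequence of VAEs with $\Delta\to0$ exists if and only if $H\ge d^*$. Every such sequence has the following properties, where $S=\{h:\tau_h(X)<\frac12\}$.*

*(a) Noise level: $\sigma^2/s^2=1+o(D^{-1/2})$.*

*(b) Dimension: $|S|=d(Y)$ with probability tending to one. Moreover,*
$$\sum_{h\in S}\tau_h^2(X)=o(1),\qquad\sum_{h\notin S}D_{\rm KL}\big(q(z_h|X)\,\|\,\mathcal N(0,1)\big)=o(1).$$

*(c) Geometry: $\operatorname{dist}(\mu(Z),M)=o(s)$, and the matrix $U$ of Theorem 1 satisfies $UU^\top=\Pi_Y+o(1)$.*

*(d) Density:*
$$\log\rho(Y)=\sum_h\log\tau_h(X)-\tfrac12|\nu(X)|^2-\tfrac{|S|}2\log(2\pi\sigma^2)+o(1).$$

For $d^*\le H<D$, the conclusions therefore apply to all VAEs whose ELBO is within $o(1)$ of its supremum. Since the sequence of dimensions is arbitrary, the noise level and ELBO precision needed for a given accuracy depend only on $M$, $\rho$ and $H$.

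*Proof.* Appendix A.2 constructs a sequence with $\Delta\to0$ when $H\ge d^*$. The necessity of $H\ge d^*$ follows from (b). So let any sequence with $\Delta\to0$ be given. A superscript $0$ denotes the first $D_0$ coordinates.

We first show that $\kappa=\sigma^2/s^2$ is bounded. The set $M$ has positive codimension in $\mathbb R^{D_0}$, so it is covered by finitely many rotated graphs of real Lipschitz functions of $D_0-1$ variables. Conditioning on $Z$ and on these variables gives
$$P\big(\operatorname{dist}(X^0,M)\le Ks\big)\le CKs/\sigma.$$
Under $Q$, the same event has probability at least $\frac12$ for a large fixed $K$. Hence $\sigma=O(s)$.

Put $y=\pi(\mu(Z))$, a function of $Z$. Since $X^0-Y=O(s)$ and $X^0-\mu^0(Z)=O(\sigma)$, both $y-Y$ and $y-X^0$ are $O(s)$. In particular, $\rho(y)/\rho(Y)\to1$, $\Pi_y-\Pi_Y\to0$, and $d:=d(y)$ equals $d(Y)$ with probability tending to one.

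Within distance $O(s)$ of $y$, the set $M$ deviates from its tangent plane by $O(s^2)$. With $m=(\mu(Z)-y)/s$, which is normal to $M$ at $y$, we get
$$\operatorname{dist}(X,M)^2/s^2=|m+\sqrt\kappa\,\Pi_y^\perp N|^2+o(1).$$
The error does not depend on $D$, because the last $D-D_0$ coordinates contribute exactly the same amount to both sides.

Now subtract (8) from (10). Under $P$, and for some function $c$,
$$\tfrac12N^\top\big(I-UU^\top-\kappa\Pi_y^\perp\big)N+\big\langle U(\bar\tau Z)-\sqrt\kappa\,m,\ N\big\rangle+c(Z)=o(1).$$
Given $Z$, this is a quadratic polynomial in $N$. By Lemma 1, its conditional mean is $o(1)$ and
$$I-UU^\top-\kappa\Pi_y^\perp=o(1),\qquad U(\bar\tau Z)-\sqrt\kappa\,m=o(1).\tag{11}$$

The bottleneck enters here. The kernel of $U^\top$ has dimension at least $D-H\ge D/(H+1)$. All singular values of $I-\kappa\Pi_y^\perp$ are at least $\min(1,|1-\kappa|)$. Restricting the first relation in (11) to this kernel gives
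$$(D-H)\min\big(1,(1-\kappa)^2\big)\to0,$$
which proves (a).

By (a) and (11), $UU^\top=\Pi_y+o(1)$. So $U^\top U$ has $d$ eigenvalues tending to one, and the others tend to zero. By (6) and Weyl's inequality, exactly $d$ of the $\tau_h$ tend to zero and the others tend to one.

Column $h$ of $U\operatorname{diag}\bar\tau$ has squared norm $(1-\bar\tau_h^2)\bar\tau_h^2+o(1)=o(1)$. Therefore (11) gives $m=o(1)$, which completes (c). Likewise, (7) gives
$$\nu(X)=Z-\tau\xi=(1-\bar\tau^2)Z+o(1).$$
Hence $\nu_h(X)\to0$ for $h\notin S$, which completes (b).

Finally, equate the conditional means of the two expansions of $\log p(X)$. Using $\|U\|^2=d+o(1)$ and $|Z|^2-|\bar\tau Z|^2=|\nu|^2+o(1)$, we obtain
$$\log\rho(y)=\sum_h\log\bar\tau_h-\tfrac12|\nu|^2-\tfrac d2\log(2\pi\sigma^2)+\tfrac{D-d}2(\kappa-1-\log\kappa)+o(1).$$
The term containing $\kappa$ is $O(D(1-\kappa)^2)$, which vanishes by (a). This proves (d). ∎

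**Noise-Free Data.** The argument also covers data without noise, with the decoder variance sent to zero by hand.

**Corollary 1.** *Fix $D$ and $H$ with $d^*\le H<D$, and let the data be $Y$ itself. Let $\sigma\to0$, and suppose that the ELBO is within $o(1)$ of its supremum for the given $\sigma$. Then (b)–(d) of Theorem 2 hold with $X=Y$ and $s=\sigma$.*

*Proof.* Let $\tilde X=Y+\sigma n$, where $n\sim\mathcal N(0,\Pi_Y^\perp)$ is conditioned on $|n|\le\sigma^{-1/2}$. For small $\sigma$, the tubular neighborhood theorem gives $\pi(\tilde X)=Y$ and shows that the density of $\tilde X$ satisfies (10) with a uniform error.

Encode $\tilde X$ by $q(\cdot|\pi(\tilde X))$. Since $n$ is centered given $(Y,Z)$, this lowers every ELBO by the same constant $\mathbb E|n|^2/2$. By (15) below, the VAEs of Appendix A.2 then have deficit tending to zero for $\tilde X$. Hence so do all near-maximizers. The proof of (a)–(d) used only (10) and $X^0-Y=O(s)$, so it applies to $\tilde X$. ∎

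### 3.3 Gaussian VAEs Without a Bottleneck

For large latent spaces we need a counterpart of Theorem 1 that is uniform in $H$. It comes with an explicit rate.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider any data density and any VAE with deficit at most $\Delta>0$, and suppose that $\varepsilon:=CD^2\Delta^{1/7}\le1$. There are $m=m(X)\in\mathbb R^D$ and $B=B(X)\in\mathbb R^{D\times H}$ such that, with $Q$-probability at least $1-\varepsilon$,*
$$\big|(\mu(Z)-X)/\sigma-m-B\xi\big|\le\varepsilon,\tag{12}$$
$$\|B^\top B-I+\operatorname{diag}\tau^2(X)\|\le\varepsilon,\qquad|\tau(X)\nu(X)+B^\top m|\le\varepsilon.\tag{13}$$
*For each fixed $\delta\in\mathbb R^D$ with $|\delta|\le2$, with probability at least $1-\varepsilon$,*
$$\Big|\log\frac{p(X+\sigma\delta)}{p(X)}-\langle m,\delta\rangle+\tfrac12\delta^\top(I-BB^\top)\delta\Big|\le\varepsilon.\tag{14}$$

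*Proof sketch.* We perturb $x$ instead of $z$. Comparing (5) at $x$ and at $x+\sigma e_i$ shows that the residual $\mu(z)-x$ is nearly quadratic in $z$. Its squared norm is nearly quadratic too, so the residual is nearly affine. The complete proof is in Appendix B.

**Theorem 4.** *Let $p$ be a fixed continuous, positive, non-Gaussian density. For every $H\ge D$, the supremum of the ELBO is $-\mathcal H[p]$. Every sequence of VAEs with $\Delta\to0$, with arbitrary latent dimensions, has $\sigma\to0$. It also satisfies Theorem 2(b) with $D$ in place of $d(Y)$.*

Dai and Wipf (2019) showed that full-covariance encoders can approach this supremum, and that exact maximizers at fixed $\sigma$ can be improved by decreasing $\sigma$. Theorem 4 describes all maximizing sequences of the diagonal model.

*Proof.* The supremum is computed in Appendix A.3. Let $\Delta\to0$, and suppose that $\sigma\ge c>0$ along a subsequence. For $|v|\le2c/3$, apply (14) with $\delta=jv/\sigma$ for $j=1,2,3$. The third difference of $\log p$ at $X$ with step $v$ is then $o(1)$. It does not depend on the sequence index, so it vanishes almost surely, and by continuity everywhere. Every mollification of $\log p$ is therefore a quadratic polynomial, and so is $\log p$ itself. This contradicts the assumption on $p$. Hence $\sigma\to0$.

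By continuity, $\log(p(X+\sigma\delta)/p(X))\to0$. Taking $\delta=\pm e_i$ and $\delta=e_i+e_j$ in (14) gives $m\to0$ and $BB^\top\to I$. Thus $B^\top B$ has $D$ eigenvalues tending to one, and all others equal zero. By (13) and the Hoffman–Wielandt inequality, $|S|=D$ with probability tending to one and
$$\sum_{h\in S}\tau_h^4+\sum_{h\notin S}(1-\tau_h^2)^2\to0.$$
The second part of (13) gives $\sum_{h\notin S}\nu_h^2\to0$. For $\tau_h$ near one, the divergence of latent $h$ from the prior is at most $\nu_h^2+(1-\tau_h^2)^2$. Summing over $h\notin S$ finishes the proof. ∎

For every $s>0$, the data of Assumption 1 are non-Gaussian by Cramér's decomposition theorem. So Theorem 4 applies, and the condition $H<D$ in Theorem 2 cannot be relaxed by even one latent.

## 4 ENTROPY-BASED ANALYSIS

**The Three Entropies.** Identity (2) holds at stationary points. It can also be enforced for any VAE with finite ELBO, without lowering the ELBO, by optimizing $\sigma$ and the scale of each latent (Damm et al., 2023). Theorem 2 identifies its terms.

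**Corollary 2.** *In the setting of Theorem 2, let $\Delta\to0$ and suppose that (2) holds. Then*
$$\mathcal H[p_{\rm dec}]=\tfrac D2\log(2\pi es^2)+o(\sqrt D),\qquad \mathcal H[\varphi]-\mathbb E\,\mathcal H[q(\cdot|X)]=I(X;Y)+o(\sqrt D).$$

*Proof.* The first relation is Theorem 2(a). By (2) and (3), the left side of the second equals $\mathcal H[p]+\Delta-\mathcal H[p_{\rm dec}]$. Now use $I(X;Y)=\mathcal H[p]-\frac D2\log(2\pi es^2)$. ∎

In a fixed ambient dimension both errors vanish. The decoder entropy measures the noise, and the other two entropies together measure the information that the data carry about the signal.

**Posterior Collapse.** Damm et al. call latent $h$ collapsed if its average entropy is within a threshold $\delta$ of the prior entropy, that is, if $\mathbb E\log\tau_h(X)>-\delta$. By Theorem 2(b), this test is consistent when it is applied to each data point separately. For every $\delta>0$,
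$$\Pr\big(\#\{h:\log\tau_h(X)\le-\delta\}=d(Y)\big)\to1.$$

Averaging before counting can give the wrong answer. If $d^*\ge2$, different cells in Appendix A.2 may use different latents from $\{2,\dots,H\}$ without changing the ELBO. Every latent then has $\tau_h=O(s)$ on some cell of positive probability, and $\tau_h\le1$ everywhere. If the cells are refined slowly enough as $s\to0$, the averaged test reports $H$ active latents although $\Delta\to0$.

**Latent Versus Ambient Dimension.** Damm et al. saw no collapse on CelebA and suggested that a large ratio $D/H$ helps to prevent it. Theorem 2 shows that a large ratio alone cannot do so near the optimum, since superfluous latents collapse uniformly in $D$.

For general data, (6) and (8) say that the encoder variances agree with the eigenvalues of $I-UU^\top$, after both lists are padded with ones. This matrix is the curvature of $-\log p$ at scale $\sigma$, in units of $\sigma^{-2}$. When $H<D$, at least one of its eigenvalues equals one, which ties $\sigma$ to the data. When $H\ge D$, this constraint disappears.

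## 5 DISCUSSION

For manifold data with small isotropic noise, ELBO maximization identifies the noise level and the local dimension exactly when $d^*\le H<D$. It then also recovers the tangent spaces and the density on the manifold. The likelihood identifies neither the noise level nor the dimension, so the identification is due to the Gaussian encoder. No smoothness of the networks is needed.

The results concern the population ELBO near its global supremum. They do not show that training reaches this regime, and they do not apply to an ELBO evaluated on memorized training points. Theorem 1 has no explicit rate, and the exponents in Theorem 3 are not optimized. Two questions remain open: whether local linearity holds uniformly in $D$ and $H$ at once, and what is identified when the decoder variance depends on the latent code.

## A CONSTRUCTION OF NEAR-OPTIMAL VAES

### A.1 The Density of Noisy Manifold Data

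Let $D=D_0$, $y\in M$, $d=d(y)$ and $v\in\mathbb R^D$. Then
$$(2\pi s^2)^{\frac{D-d}2}p(y+sv)=(2\pi s^2)^{-\frac d2}\int_M\rho(y')\,e^{-|v-(y'-y)/s|^2/2}\,dy'.$$
The exponential is at most $e^{|v|^2/2}e^{-|y'-y|^2/(4s^2)}$. By compactness, the expression is at most $Ce^{|v|^2/2}$ for $s\le1$, and points $y'$ at a fixed distance from $y$ contribute nothing in the limit.

Near $y$, write $M$ as a graph over its tangent space and rescale by $s$. By dominated convergence, the expression tends to $\rho(y)e^{-|\Pi_y^\perp v|^2/2}$. Also $\operatorname{dist}(y+sv,M)/s\to|\Pi_y^\perp v|$. This proves (10) for $D=D_0$. Further coordinates contribute an exact Gaussian factor, so (10) holds uniformly in $D$.

The upper bound allows us to apply the reverse Fatou lemma. With $\bar d=\mathbb E\,d(Y)$, it gives
$$-\mathcal H[p]\le\mathbb E\log\rho(Y)-\frac{D-\bar d}2\log(2\pi es^2)+o(1).$$

### A.2 Manifold Data with $H\ge d^*$

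**One cell.** Let $\psi:[0,1]^d\to\mathbb R^D$ be a $C^1$ embedding with $1\le d\le H$. A *cell* is the image under $\psi$ of a smaller concentric closed cube. Assign to it an interval $(a,a+w)\subset(0,1)$, and call $w$ its *weight*.

Let $\Phi$ be the standard normal distribution function. On the slab $\{a<\Phi(z_1)<a+w\}$, define
$$\mu(z)=\psi\Big(\frac{\Phi(z_1)-a}{w},\Phi(z_2),\dots,\Phi(z_d)\Big).$$
For a point $y=\psi(t)$ of the cell, let $\nu$ be the point of the slab with $\mu(\nu)=y$ and $\nu_h=0$ for $h>d$. Put $\tau_h=\sigma/|\partial_h\mu(\nu)|$ for $h\le d$, and $\tau_h=1$ for $h>d$.

Suppose that $\mu$ has at most linear growth outside the slab. Then, as $\sigma\to0$ and uniformly on the cell,
$$\frac{\mathbb E|\mu(Z)-y|^2}{\sigma^2}\to d,\qquad D_{\rm KL}(q\|\varphi)=-\frac d2\log(2\pi e\sigma^2)-\log\frac{w}{\prod_h|\partial_h\psi(t)|}+o(1).\tag{15}$$
The first relation follows by linearizing $\mu$, since $(Z_1,\dots,Z_d)$ leaves a fixed neighborhood of its mean with probability $O(e^{-c/\sigma^2})$. The second follows from the formula for the Gaussian divergence and the identity
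$$\prod_{h\le d}|\partial_h\mu(\nu)|=w^{-1}(2\pi)^{-d/2}e^{-|\nu|^2/2}\prod_h|\partial_h\psi(t)|.$$
Finitely many cells of total weight at most one can be placed in disjoint slabs, and (15) then holds for all of them.

**Covering $M$.** It suffices to treat $D=D_0$ with $\sigma=s$. In higher dimensions, let the encoder ignore the extra coordinates and pad $\mu$ with zeros. The deficit is unchanged.

Fix $\epsilon\in(0,1)$. Cover $M$ by finitely many reserve cells of total weight $\epsilon$, whose maps $\psi$ take values in $M$. On these cells, $\log(w/\prod_h|\partial_h\psi|)$ is at least a constant $c_\epsilon$.

For $\gamma>0$, choose in addition finitely many disjoint cells $C_j$, again with maps into $M$, such that:

- each $C_j$ has diameter at most $\gamma$;
- their union misses volume at most $\gamma$ of $M$;
- $\prod_h|\partial_h\psi_j|\le(1+\gamma)\operatorname{vol}(C_j)$.

To obtain them, split $M$, up to a null set, into finitely many disjoint open sets with almost isometric charts, and fill the chart domains with small cubes. Give $C_j$ the weight $w_j=(1-\epsilon)\Pr(Y\in C_j)$, and discard cells of weight zero.

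Encode a point of $C_j$ through that cell, and every other point of $M$ through a reserve cell. Encode $x\in\mathbb R^D$ as $\pi(x)$. Outside all slabs, let $\mu$ be a fixed point of $M$.

Put $f=\log\big(w_j/((1+\gamma)\operatorname{vol}C_j)\big)$ on $C_j$, and $f=c_\epsilon$ elsewhere. The function $f$ is bounded and almost everywhere continuous. Since $\rho$ is continuous,
$$\mathbb Ef(Y)\to\mathbb E\log\rho(Y)+\log(1-\epsilon)\qquad\text{as }\gamma\to0.$$

**The deficit.** Since $M$ is compact and $C^2$, there is an $L$ with $|\Pi_y^\perp(y'-y)|\le L|y'-y|^2$ for all $y,y'\in M$. The decoder takes values in $M$, so for $y=\pi(x)$,
$$|x-\mu(z)|^2\le|x-y|^2+(1+2L|x-y|)\,|y-\mu(z)|^2.$$
Let $s\to0$ with the cells fixed. We have $|X-\pi(X)|/s\le|\zeta|$, and this ratio tends to $|\Pi_Y^\perp\zeta|$. By (15) and dominated convergence,
$$\mathbb E|X-\mu(Z)|^2/s^2\le D+o(1).$$
Moreover, $f(\pi(X))\to f(Y)$ almost surely, and $d(\pi(X))\ne d(Y)$ has probability $O(s^2)$. Hence
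$$\mathcal F\ge\mathbb Ef(Y)-\frac{D-\bar d}2\log(2\pi es^2)-o(1).$$
Together with Appendix A.1, this gives $\limsup_{s\to0}\Delta\le\mathbb E\log\rho(Y)-\mathbb Ef(Y)$. Letting $\gamma\to0$ and then $\epsilon\to0$ shows that the infimum of the deficit tends to zero with $s$.

### A.3 A Fixed Density with $H\ge D$

Fix $\epsilon\in(0,\frac12)$ and $b=\Phi^{-1}(1-\epsilon)$. Tile $K=[-L,L]^D$ by small cubes $C_j$. Treat them as cells, with affine maps onto slightly larger cubes and with weights $(1-2\epsilon)\Pr(X\in C_j)$. Place their slabs in $\{|z_1|<b\}$, and put $\mu=0$ on the rest of this set. For $|z_1|\ge b$, put
$$\mu(z)=\big(z_1-(b+1)\operatorname{sgn}z_1,\ z_2,\dots,z_D\big).$$

Encode $x\notin K$ in the first $D$ latents with mean $x+(b+1)\operatorname{sgn}(x_1)e_1$ and variance $\sigma^2$, leaving the other latents at the prior. Then $\mu(Z)=x+\sigma(\xi_1,\dots,\xi_D)$ unless $|\xi_1|\ge1/\sigma$. For small $\sigma$, the ELBO at such a point is therefore at least $-C_\epsilon(1+|x|^2)$, where $C_\epsilon$ does not depend on $L$ or on the tiling.

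Let $\sigma\to0$, and then let the mesh and the relative enlargement of the cubes tend to zero. By (15),
$$\sup\mathcal F\ge\int_Kp\log p+\log(1-2\epsilon)-C_\epsilon\int_{K^c}(1+|x|^2)\,p.$$
Letting $L\to\infty$ and then $\epsilon\to0$ gives $\sup\mathcal F=-\mathcal H[p]$.

**Realization by networks.** In both constructions, $\nu$ and $\mu$ have at most linear growth and $\log\tau$ is bounded. Such maps are almost everywhere limits of ReLU networks obeying common bounds of the same type. For fixed $\sigma$, the ELBOs of these networks converge by dominated convergence. So all existence statements also hold for finite ReLU networks.

## B PROOF OF THEOREM 3

Rescale the data so that $\sigma=1$. In this proof, $C$ denotes absolute constants. Put
$$u=\mu(Z)-X,\qquad\eta=\Delta^{1/3},\qquad R=\sqrt D+\sqrt{2\log(1/\Delta)},\qquad\gamma=\sqrt\eta\,R^3.$$
Then $\gamma\le CD^2\Delta^{1/7}$. By choosing the constant in the theorem large, we may assume that $\Delta$ and $\gamma$ are smaller than any given absolute constant.

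*Step 1: good points.* The Hellinger bound $\mathbb E_P(e^{r/2}-1)^2\le\Delta$ gives $P(|r|>\eta)\le9\Delta/\eta^2$. Under $P$, shifting $X$ by $\delta$ changes the law by a density whose $L^2(P)$ norm is $e^{|\delta|^2/2}$. By Cauchy–Schwarz and Pinsker's inequality,
$$Q\big(|r(X+\delta,Z)|>\eta\big)\le C\Delta^{1/6}\qquad\text{for }|\delta|\le2.\tag{16}$$
Gaussian concentration gives $P(|u|>R)\le\Delta$.

Let $E$ be the event that $|u|\le R$ and that $|r(X+\delta,Z)|\le\eta$ for all $\delta\in\{0,e_1,\dots,e_D\}$. Then $Q(E^c)\le CD\Delta^{1/6}$. Call $x$ *good* if $Q(E^c\mid X=x)\le c_0/2$. By Markov's inequality, $X$ is good except with probability $CD\Delta^{1/6}$.

Fix a good $x$. Then $p$ is positive at $x$ and at each $x+e_i$. From now on, expectations and $L^q$ norms refer to $\xi\sim\mathcal N(0,I_H)$, with $z=\nu(x)+\tau(x)\xi$.

*Step 2: the residual is nearly quadratic.* Define
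$$G_{x'}=-2\log\frac{p(x')q(z|x')}{\varphi(z)}-D\log2\pi.$$
This is a quadratic polynomial in $\xi$ without mixed terms. By (5), $|x'-\mu(z)|^2=G_{x'}+2r(x',z)$.

Let $w$ be the vector with entries $w_i=\frac12(G_x-G_{x+e_i}+1)$. Since $u_i=\frac12(|u|^2-|u-e_i|^2+1)$, on $E$ we have
$$|u-w|\le2\eta R,\qquad|w|\le3R,\qquad\big||w|^2-G_x\big|\le10\eta R^2.$$
Lemma 1 gives
$$\big\||w|^2-G_x\big\|_{L^2}\le20\eta R^2,\qquad\mathbb E|w|^2\le18R^2.$$

*Step 3: it is nearly affine.* Write
$$w=\ell+\sum_hA_h(\xi_h^2-1),\qquad\ell=m+B\xi,$$
and let $A$ be the $D\times H$ matrix with columns $A_h$. This defines $m$ and $B$; at points that are not good, set them to zero. The Hermite component of degree four of $|w|^2-G_x$ is
$$\sum_h|A_h|^2(\xi_h^4-6\xi_h^2+3)+\sum_{h\ne k}\langle A_h,A_k\rangle(\xi_h^2-1)(\xi_k^2-1).$$
Its squared $L^2$ norm is at least $8\|A^\top A\|^2$. Since $A$ has rank at most $D$,
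$$\mathbb E|w-\ell|^2=2\operatorname{tr}(A^\top A)\le2\sqrt D\,\|A^\top A\|\le C\eta R^3.\tag{17}$$
By Markov's inequality, Lemma 1 and hypercontractivity, the polynomial $|w-\ell|^2$ also has $L^4$ norm at most $C\eta R^3$. Hence
$$\Pr\big(|w-\ell|>D\Delta^{1/7}\big)\le C\big(\Delta^{1/21}R^3/D^2\big)^4\le C\Delta^{1/7}.$$
Together with $|u-w|\le2\eta R$ on $E$, this proves (12).

By Cauchy–Schwarz, (17) and $\mathbb E|\ell|^2\le\mathbb E|w|^2$, we have $\mathbb E\big||w|^2-|\ell|^2\big|\le C\gamma$. Markov's inequality and Lemma 1 then give $\||\ell|^2-G_x\|_{L^2}\le C\gamma$. On the other hand,
$$G_x=\sum_h\big[(1-\tau_h^2)\xi_h^2-2\tau_h\nu_h\xi_h\big]+\text{const}.$$
Comparing the Hermite components of degrees two and one proves (13).

*Step 4: the data density.* Fix $\delta$ with $|\delta|\le2$. By (16), outside a further set of $x$ of probability $C\Delta^{1/6}$, the bound $|r(x+\delta,Z)|\le\eta$ fails with conditional probability at most $c_0/2$. For such $x$, put
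$$g=\tfrac12(G_x-G_{x+\delta})=\log\frac{p(x+\delta)\,q(z|x+\delta)}{p(x)\,q(z|x)}.$$
With conditional probability at least $1-c_0$, we have $\big|g-\langle\delta,w\rangle+\frac12|\delta|^2\big|\le C\eta R$. Write
$$g=g_0+\sum_h\beta_h\xi_h+\sum_h\alpha_h(\xi_h^2-1).$$
Lemma 1 and (17) give
$$\big|g_0-\langle\delta,m\rangle+\tfrac12|\delta|^2\big|+|\beta-B^\top\delta|+|\alpha|\le C\gamma.$$
By (13), $B^\top B\preceq2I$, so $|\beta|\le4$. Since $q(\cdot|x+\delta)$ integrates to one,
$$\log\frac{p(x+\delta)}{p(x)}=\log\mathbb Ee^g=g_0+\sum_h\Big[\frac{\beta_h^2}{2(1-2\alpha_h)}-\alpha_h-\tfrac12\log(1-2\alpha_h)\Big].$$
The sum differs from $\frac12|\beta|^2$ by at most $C(|\alpha||\beta|^2+|\alpha|^2)\le C\gamma$. The right side is therefore within $C\gamma$ of
$$\langle\delta,m\rangle-\tfrac12|\delta|^2+\tfrac12|B^\top\delta|^2,$$
which proves (14). ∎
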